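# Accelerated Inexact Soft-Impute Needs Logarithmically Many Power Iterations for Worst-Case Huber Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated Inexact Soft-Impute (AIS-Impute) replaces each singular value thresholding step by $J$ warm-started power iterations. Its $O(1/T^2)$ analysis takes $J=t$ at iteration $t$, while its implementation takes $J=3$. We show that this gap cannot be closed for general smooth convex losses. For every $J$, every horizon $T$ and every prescribed spectral gap, we construct a completion problem on which the error after $T$ iterations is at least of order $1/T$, with a constant depending only on $J$ and the gap. The loss is the Huber loss with entry-dependent thresholds, and the regularization parameter is held fixed. The iterates have bounded rank and are well warm-started. The objective decreases at every step, so adaptive restart never acts. For restart-free runs satisfying gap, warm-start and boundedness conditions, we conclude that $\Theta(\log T/\log(1/\eta))$ power iterations per step are necessary and sufficient for the accelerated rate, where $\eta\le1/2$ is the gap ratio and $T$ is large.

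**Index Terms.** Matrix Completion, Proximal Algorithms, Power Method, Lower Bounds

## 1 Introduction

Ratings, links and pixels are often available for only some entries of a matrix. A standard way to predict the others is to solve
$$
\min_X F(X)\equiv f(X)+\lambda\|X\|_*,\qquad f(X)=\sum_{(i,j)\in\Omega}\ell(X_{ij},O_{ij}),\tag{1}
$$
where $\Omega$ indexes the observations and $\ell$ is convex and smooth in its first argument.

Soft-Impute [1] solves the square-loss case by repeated singular value thresholding (SVT), at the rate $O(1/T)$. Yao and Kwok [2] add momentum, allow any smooth convex loss, and approximate each SVT by $J$ power iterations. The power method is started from the singular vectors of the last two iterates. They state an $O(1/T^2)$ rate for $J=t$, which costs $\Theta(T^2)$ power iterations in total. Their experiments use $J=3$.

One may expect a constant $J$ to suffice, at least under a large spectral gap. The warm start already contains the previous direction of motion, and a restart guards against instability.

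In this paper, we show that a constant $J$ does not suffice, however large the gap. The power method makes its error perpendicular to the previous direction of motion. If the iterates move along a helix, these small errors add up to a friction force along its axis. The speed then stays bounded, and the rate drops to that of an unaccelerated method. The resulting lower bound on $J$ is logarithmic in $T$, and a routine upper bound for restart-free runs matches it.

Our instances depend on $T$ and use the Huber loss
$$
H_r(x)=\begin{cases}x^2/2,&|x|\le r,\\ r|x|-r^2/2,&|x|>r.\end{cases}
$$
Each observation $O_{ij}=(o_{ij},r_{ij})$ carries a value and a threshold, and $\ell(X_{ij},O_{ij})=H_{r_{ij}}(X_{ij}-o_{ij})$. We call this *Huber completion*. We make no claim for the pure square loss. Proofs are collected in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_i(\cdot)$ is the $i$th largest singular value, and $F_*=\min F$. The standard basis is $e_0,e_1,\dots$. For $\xi,p\in\mathbb R^2$, we write $\xi\wedge p=\xi_1p_2-\xi_2p_1$, and $\Pi_\xi^\perp$ projects onto $\xi^\perp$. The mean of a periodic function is denoted by $\operatorname{avg}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ never depend on $J$, $T$ or $\eta$.

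## 2 Related Work

### 2.1 Inexact Proximal Algorithms

Acceleration survives proximal errors that decay at a sufficient polynomial rate [3]. Logarithmically many power iterations have also been used to make the errors of randomized SVT summable [4]. For an unaccelerated primal-dual scheme, a fixed number of warm-started inner iterations suffices for convergence [5].

Accelerated methods are known to be sensitive to absolute [6] and relative [7] gradient errors. There the errors may be chosen adversarially, whereas ours must be produced by the power method. Garber [8] shows that weak proximal oracles, which abstract rank-truncated SVDs, do not permit acceleration. Fountoulakis and Martínez-Rubio [9] show that momentum can enlarge supports and increase total work. Neither effect is involved here, since the exact SVT has bounded rank and nothing is truncated.

We borrow two ideas. The first is to prescribe a trajectory and interpolate a convex function through it [10]. The second is to use a stable periodic orbit, as in counterexamples for the heavy-ball method [11], [12]. A closed orbit with nonconstant objective would trigger a restart, so ours must drift while the objective falls. We know of no earlier lower bound on $J$ for AIS-Impute under a spectral gap.

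### 2.2 AIS-Impute

Let $f$ be $1$-smooth, and let $\mathrm{SVT}_\lambda$ replace each singular value $\sigma$ by $(\sigma-\lambda)_+$. From $X_0=X_1=0$, the algorithm computes
$$
Y_t=X_t+\theta_t(X_t-X_{t-1}),\qquad Z_t=Y_t-\nabla f(Y_t),\qquad X_{t+1}=Q_t\,\mathrm{SVT}_\lambda(Q_t^\top Z_t).
$$
Here $Q_t$ is an orthonormal basis of $(Z_tZ_t^\top)^JZ_t\mathcal V_t$, and $\mathcal V_t$ is the sum of the row spaces of $X_t$ and $X_{t-1}$. The momentum is $\theta_t=(t-1)/(t+2)$ until $F$ increases, at which point its counter is restarted.

Since $\mathcal V_1=\{0\}$, we grant the algorithm an exact first SVT. We keep $\lambda$ fixed, as the analysis in [2] does, and assume exact arithmetic.

## 3 The Number of Power Iterations

The power method can fail because of a small gap or a bad starting subspace. The following definition excludes both causes. Let $\breve k_t$ be the number of singular values of $Z_t$ exceeding $\lambda$.

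**Definition 3.1.** A run up to $X_T$ is *$(\eta,R)$-regular* if some minimizer satisfies $\|X_*\|_F\le R$ and, for $2\le t<T$:

1. $\breve k_t\ge1$ and $\sigma_{\breve k_t+1}(Z_t)\le\eta\,\sigma_{\breve k_t}(Z_t)$;
2. every unit vector in the span of the leading $\breve k_t$ right singular vectors of $Z_t$ is within angle $\pi/4$ of $\mathcal V_t$;
3. $\sum_{i\le\breve k_t}\sigma_i(Z_t)^2\le R^2$.

Condition 2 implies the assumption $\dim\mathcal V_t\ge\breve k_t$ of [2]. The upper bound is a variant of the argument in [3].

**Proposition 3.1.** *Let $f$ be convex and $1$-smooth, and $0<\eta<1$. Suppose that step $t$ uses at least $2\log(t+2)/\log(1/\eta)$ power iterations. Then every $(\eta,R)$-regular run without restarts satisfies $F(X_T)-F_*\le5R^2/T^2$.*

Our main result is the following converse.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For all $\eta\in(0,1/2]$, $J\ge0$ and $T\ge2$, there are $R>0$ and a Huber completion problem, with at most $\eta^{-C(J+1)}$ rows and columns, on which AIS-Impute with $J$ power iterations satisfies:*

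1. *the run up to $X_T$ is $(\eta,R)$-regular;*
2. *$X_1,\dots,X_T$ and some minimizer have rank at most $C$;*
3. *$F(X_1)>\dots>F(X_T)$, so no restart occurs;*
4. *$F(X_T)-F_*\ge\eta^{C(J+1)}R^2/T$.*

For comparison, the exact unaccelerated algorithm has error $O(R^2/T)$. Combining Proposition 3.1 and Theorem 3.2 gives the order of $J$.

**Corollary 3.3.** *Let $\eta\le1/2$ and $T\ge\eta^{-C'}$, where $C'$ is a sufficiently large absolute constant. The least $J$ for which every restart-free $(\eta,R)$-regular run on (1) has $F(X_T)-F_*\le5R^2/T^2$ is $\Theta(\log T/\log(1/\eta))$.*

## 4 Construction of the Hard Instance

### 4.1 Reduction to Small Matrices

We work with $W\in\mathbb R^{5\times5}$, indexed from $0$ to $4$. A *ramp* is a function $\kappa H_r(\langle A,W\rangle-c)$. It has *direction* $A$, *curvature* $\kappa$, *half-width* $r$ and *height* $\kappa r$. Sums of ramps can be simulated by entrywise losses.

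**Proposition 4.1.** *Fix an integer $M\ge1$ and put $q=50M$. There are $\kappa_0,C_M>0$ and, for each prime $L$, grid steps $u_A\in(0,2/L]$ such that the following holds. Let*
$$
\tilde f(W)=-\langle G,W\rangle+\sum_i\kappa_iH_{r_i}(\langle A_i,W\rangle-c_i),
$$
*where $A_i$ has integer entries in $[-M,M]$, $\kappa_i\in u_{A_i}\mathbb N$, and $\sum_i\kappa_i\le\kappa_0$. For any bounded set of matrices $W$, there is a Huber completion problem of size at most $C_ML^2$ with the following properties. In a suitable orthonormal basis, the matrices $\iota(W)=(W\otimes I_q)\oplus0$ satisfy, on that set,*
$$
f(\iota W)=q\tilde f(W)+\mathrm{const},\qquad \nabla f(\iota W)=(\nabla\tilde f(W)\otimes I_q)\oplus\Xi(W),
$$
*with $\|\Xi(W)\|\le C_M\sum_i\kappa_ir_i+\|G\|/\sqrt L$.*

We round curvatures up to the grid while keeping heights fixed. This narrows a ramp, and changes it only by a constant outside its original quadratic interval.

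### 4.2 The Error of One Approximate SVT

Define
$$
\delta_J(\rho)=\frac{\rho^{2J+1}(1+\rho)}{1-\rho^{2J+2}}.
$$
It increases with $\rho$, and $\rho^{2J+1}\le\delta_J(\rho)\le2\rho^{2J+1}$ for $\rho\le1/2$.

**Lemma 4.2.** *Let $a\ge\lambda$, $\rho=\lambda/(\lambda+a)$ and $Z=\operatorname{Diag}(\lambda+a,\lambda,\lambda)+E$. Assume that $E=O(1)$, $\sigma_2(Z)<\lambda$, and $(J+1)/\lambda$ is sufficiently small. The approximate SVT started from $\operatorname{span}(e_0,e_1)$ is a rank-one matrix $ae_0e_0^\top+\Delta$ with $\Delta=O(1)$. Up to errors $O((J+1)/\lambda)$, we have $\Delta_{00}=E_{00}$ and, for $i=1,2$,*
$$
\Delta_{0i}+\tfrac\lambda a(\Delta_{0i}-\Delta_{i0})=E_{0i},\qquad
\Delta_{i0}+\tfrac\lambda a(\Delta_{i0}-\Delta_{0i})+\delta_J(\rho)\mathbf 1_{i=2}\Delta_{02}=E_{i0}.
$$

The term with $\delta_J$ is the error of the power method. It acts only in the direction missing from the warm start.

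Our iterates consist of a $3\times3$ block and two scalars $W_{33},W_{44}$. We track the coordinates
$$
x(W)=(x^0;x^c;x^r;x^3)=(W_{00}-a;\ W_{10},W_{20};\ W_{01},W_{02};\ W_{33}-a)\in\mathbb R^6.
$$
Put $\Lambda=\rho/(1-\rho)$, $\delta=\delta_J(\rho)$, and
$$
\mathcal Cx=\Lambda(0;x^c-x^r;x^r-x^c;0),\qquad N(d,d')=(0;\Pi^\perp_{d^r}d'^{\,r};0;0).
$$
With $d_t=x_t-x_{t-1}$, Lemma 4.2 will yield the recursion
$$
d_{t+1}-d_t+\mathcal Cx_{t+1}+\delta N(d_t,d_{t+1})=-\nabla\varphi(x_t+d_t)+\text{error},\tag{2}
$$
where $\varphi$ is a convex function that we choose. Note that $N(d,d')=N(d,d'-d)$.

### 4.3 A Helix with Friction

Consider the orthonormal vectors
$$
b_0=\tfrac1{\sqrt{24}}(-2;1,1;1,1;-4),\qquad b_1=\tfrac1{\sqrt3}(1;1,0;1,0;0),\qquad b_2=\tfrac13(0;0,2;0,2;1).
$$
They lie in $\mathbb S=\{x:x^c=x^r\}$. Let $P=I-b_0b_0^\top$ and $z_0(\tau)=b_1\sin\tau-b_2\cos\tau$. For a helix with velocity $wb_0+z_0'$, set
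$$
\nu_w=N(wb_0+z_0',z_0''),\qquad D(w)=\operatorname{avg}\langle b_0,\nu_w\rangle .
$$
Thus $D(w)$ measures the mean resistance along the axis.

**Lemma 4.3.** *There is $w>0$ such that $D(w)>0$, $D'(w)>0$, and $(wb_0+z_0')^r$ never vanishes.*

Fix this $w$. For a large absolute constant $n_0$, set
$$
n=\lceil n_0(2/\eta)^{2J+1}\rceil,\qquad \omega=2\pi/n,\qquad t_0=n^9,
$$
and fix a prime $L\in[t_0^2,2t_0^2]$.

**Proposition 4.4.** *There are $\rho\le\eta/2$ with $\delta=\Theta(\omega)$, a convex function $\varphi$, a sequence $\bar x_t$, and phases $\tau_t=\tau_0+\omega t$ with the following properties. Write $\bar d_t=\bar x_t-\bar x_{t-1}$ and $\bar y_t=\bar x_t+\bar d_t$.*

- *(a) The sequence satisfies (2) with error $O(\omega^8)$.*
- *(b) We have $\bar x_t=O(t+n)$ and $\bar x_t^c-\bar x_t^r=O(\omega^2/\Lambda)$. Moreover,*
$$\bar d_t=wb_0+z_0'(\tau_t)+O(\omega),\qquad \bar d_{t+1}-\bar d_t=\omega z_0''(\tau_t)+O(\omega^2).$$
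- *(c) The gradient $\nabla\varphi$ is $O(\omega)$ everywhere and $O(\omega)$-Lipschitz, and $\langle b_0,\nabla\varphi\rangle$ is constant. For some $k=\Theta(\omega)$ and all $\|P\zeta\|\le3\omega^5$,*
$$\nabla\varphi(\bar y_t+\zeta)=\nabla\varphi(\bar y_t)+kP\zeta+O(\omega^2\|P\zeta\|).$$
- *(d) $\varphi(\bar x_{t+1})\le\varphi(\bar x_t)-\omega^2/3$.*
- *(e) $\varphi$ is an affine function plus ramps as in Proposition 4.1, for an absolute constant $M$. Their total curvature is at most $\kappa_0/2$, and their total height is $O(\omega)$.*

Since $\delta\le2\rho$, both $\rho$ and $\Lambda$ are at least a constant times $\omega$. Also, $\Lambda\le1/3$.

### 4.4 Stability

The actual algorithm satisfies (2) only approximately. The friction keeps the errors in its speed from accumulating.

**Proposition 4.5.** *Let $\zeta_s=x_s-\bar x_s$ vanish at $s=t_0-1,t_0$. Suppose that, for $t_0\le s\le t$, recursion (2) holds with error $O(\omega^8)$ and*
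$$
\|P\zeta_s\|\le\omega^5,\qquad|\langle b_0,\zeta_s-\zeta_{s-1}\rangle|\le\omega^5.\tag{3}
$$
*If $n_0$ is large enough, then (3) also holds at $s=t+1$.*

It remains to reach the helix from zero without a restart. For this we use $W_{44}$ as a clock that switches off a sequence of steering forces (Appendix A.7).

## 5 Conclusion

On regular restart-free runs, the schedule $J=t$ can be reduced to a logarithmic one. No constant $J$ preserves a uniform $O(R^2/T^2)$ guarantee, even with restart enabled. The instances are highly symmetric and the constants are large, so the result does not conflict with the good empirical behavior of $J=3$. Whether the lower bound holds for the pure square loss remains open.

## Appendix A: Proofs

### A.1 Proposition 3.1

Let $U,V$ contain the leading $\breve k_t$ singular vectors of $Z_t$. By the angle condition, $\mathcal V_t$ contains the range of $V+V_\perp K$ for some $\|K\|\le1$. Applying $(Z_tZ_t^\top)^JZ_t$ and using the gap gives $\|(I-\Pi)U\|\le\eta^{2J+1}$, where $\Pi=Q_tQ_t^\top$.

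Let $X^+=\mathrm{SVT}_\lambda(Z_t)$. The iterate $X_{t+1}$ minimizes $\frac12\|X-Z_t\|_F^2+\lambda\|X\|_*$ subject to $X=\Pi X$. Comparing with $\Pi X^+$, whose nuclear norm is at most that of $X^+$, bounds its suboptimality by
$$
\varepsilon_t\le\sum_{i\le\breve k_t}\Big[\lambda(\sigma_i-\lambda)+\tfrac12(\sigma_i-\lambda)^2\Big]\|(I-\Pi)u_i\|^2\le\tfrac12\eta^{4J+2}R^2.
$$
Strong convexity of the proximal objective gives $\|X_{t+1}-X^+\|_F\le\sqrt{2\varepsilon_t}$. Together with smoothness and convexity of $f$, it also gives, for every $X$,
$$
F(X_{t+1})\le F(X)+\tfrac12\|X-Y_t\|_F^2-\tfrac12\|X-X^+\|_F^2+\varepsilon_t.
$$
Take $X=(tX_t+2X_*)/(t+2)$, multiply by $(t+2)^2/2$, and define
$$
\mathcal E_t^2=\tfrac{(t+1)^2}2\big(F(X_t)-F_*\big)+\big\|X_t+\tfrac{t-1}2(X_t-X_{t-1})-X_*\big\|_F^2.
$$
Convexity and the triangle inequality yield $\mathcal E_{t+1}\le\mathcal E_t+(t+2)\sqrt{2\varepsilon_t}$.

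Since $-\langle\nabla f(X_*),X_*\rangle=\lambda\|X_*\|_*$, smoothness gives $F(0)-F_*\le R^2/2$. Hence $\mathcal E_1\le\sqrt2R$ and
$$
\mathcal E_T\le\sqrt2R+R\sum_{t\ge2}(t+2)^{-3}\le\tfrac32R.
$$
The claim follows. ∎

### A.2 Proposition 4.1

Let $\mathcal G$ be the group of signed $q\times q$ permutation matrices. Split the $q$ coordinates into five parts of size $10M$, and let the columns of $E\in\mathbb R^{q\times5}$ be their normalized indicators. The unsigned permutations within the parts form a subgroup $\mathcal H$ with average $EE^\top$.

Given $A$, choose $g_A\in\mathcal G$ whose block $(i,j)$ has $2M$ nonzero entries, $M+A_{ij}$ of them positive. Every $g\in\mathcal D_A=\mathcal Hg_A\mathcal H$ satisfies $E^\top gE=A/(5M)$. The average of $\mathcal D_A$ is $EAE^\top/(5M)$.

Index rows and columns by $\mathcal G\times\mathbb F_L^2$, a set of size $m=|\mathcal G|L^2$. The map
$$
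(\Phi S)_{(g,x)}=\sqrt{q/m}\,\langle S,g\rangle,\qquad S\in\mathbb R^{q\times q},
$$
is an isometry. Let $\iota(W)$ send $\Phi S$ to $\Phi(EWE^\top S)$ and vanish on $(\operatorname{range}\Phi)^\perp$. It has the stated form, with entries
$$
\iota(W)_{(g,x),(g',y)}=(q/m)\langle W,E^\top gg'^{-1}E\rangle.
$$

Give this entry the *color* $x_1y_1+x_2+y_2$. Let $P_z$ be the $L^2\times L^2$ indicator matrix of color $z$. Its row and column sums are $L$, and its rows are the nonvertical affine lines. Thus
$$
P_zP_z^\top=LI+\mathbf 1\mathbf 1^\top-I_L\otimes\mathbf 1_L\mathbf 1_L^\top,\qquad\text{so}\qquad\|P_z-\mathbf 1\mathbf 1^\top/L\|\le\sqrt L.
$$

*Ramps.* Put $s=10/m$. To assign a nonzero color to a ramp $(A,r,c)$, observe the entries of that color with $gg'^{-1}\in\mathcal D_A$, using value $sc$ and threshold $sr$. Each of these $|\mathcal D_A|mL$ entries of $\iota(W)$ equals $s\langle A,W\rangle$. Their total loss is
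$$
qu_AH_r(\langle A,W\rangle-c),\qquad u_A=\frac{100|\mathcal D_A|}{q|\mathcal G|L}\le\frac2L.
$$
Their gradient is $sH_r'\,K_A\otimes P_z$, where $K_A$ indicates $gg'^{-1}\in\mathcal D_A$. It maps $\Phi S$ to
$$
sH_r'L\,\Phi\Big(\sum_{g\in\mathcal D_A}gS\Big)=u_AH_r'\,\iota(A)\Phi S.
$$
Its transpose also preserves $\operatorname{range}\Phi$, and its norm is at most $sr|\mathcal D_A|L=5Mu_Ar$. Assign $\kappa_i/u_{A_i}$ distinct colors to ramp $i$. With $\kappa_0=1/(q|\mathcal G|)$, at most $L/100$ colors are used.

*Linear term.* On color $0$, choose thresholds and sufficiently distant values so that each entry's loss is affine on the given bounded set, with slope equal to that entry of $-L\,\iota(G)$. Entries of slope zero are left unobserved. Writing $\iota(G)=K\otimes\mathbf 1\mathbf 1^\top$, the gradient is
$$
-LK\otimes P_0=-\iota(G)-LK\otimes(P_0-\mathbf 1\mathbf 1^\top/L).
$$
The last term is supported on $(\operatorname{range}\Phi)^\perp$ and has norm at most $\|G\|/\sqrt L$. Summing all contributions proves the claim. ∎

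### A.3 Lemma 4.2

Put $\sigma=\lambda+a$ and $\epsilon=(J+1)/\lambda$. Starting from $\mathbf n_0=e_2$, define $\mathbf n_{j+1}=\lambda Z^{-\top}\mathbf n_j$ for even $j$ and $\mathbf n_{j+1}=\lambda Z^{-1}\mathbf n_j$ for odd $j$. The range of $Q$ is $\mathbf n^\perp$, where $\mathbf n=\mathbf n_{2J+1}$.

Since $\lambda Z^{-1}=\operatorname{Diag}(\rho,1,1)+O(1/\lambda)$, we have $\mathbf n_j=e_2+O(\epsilon)$ for $j\le2J+1$. Reading the zeroth coordinate of the defining equations gives $(\mathbf n_j)_0=-p_j+O(\epsilon/\sigma)$, where
$$
p_0=0,\qquad \sigma p_{j+1}=\lambda p_j+\begin{cases}E_{20},&j\text{ even},\\E_{02},&j\text{ odd}.\end{cases}
$$
In particular, $p_j=O(1/\sigma)$.

The zeroth row and column of $QQ^\top Z$ are therefore $\sigma e_0+O(1)$. Its remaining block has norm at most $\sigma/2+O(1)$. Hence its leading singular triple $(s,u,v)$ satisfies
$$
u,v=e_0+O(1/\sigma),\qquad s=\sigma+E_{00}+O(1/\sigma).
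$$
Its second singular value is below $\lambda$, so the output is $(s-\lambda)uv^\top$. Up to $O(1/\sigma)$, we have $\Delta_{00}=E_{00}$, $\Delta_{i0}=au_i$ and $\Delta_{0i}=av_i$.

We now use three exact relations.

- From $Z^\top u=sv$, we get $\sigma v_i=\lambda u_i+E_{0i}+O(\epsilon)$.
- The vector $Zv-su=O(1)$ is parallel to $\mathbf n$, so $\sigma u_1=\lambda v_1+E_{10}+O(\epsilon)$.
- From $u\perp\mathbf n$, we get $u_2=p_{2J+1}+O(\epsilon/\sigma)$, and then $v_2=p_{2J+2}+O(\epsilon/\sigma)$.

Finally, $p_{j+2}-p_j=\rho^jp_2$, so $p_{2J+2}=p_2(1-\rho^{2J+2})/(1-\rho^2)$. Using $\sigma(1-\rho)=a$, we obtain
$$
\lambda v_2+E_{20}-\sigma u_2=\sigma(p_{2J+3}-p_{2J+1})+O(\epsilon)=\delta_J(\rho)\,av_2+O(\epsilon).
$$
These are the stated equations. ∎

### A.4 Lemma 4.3

Write $p=b_0^r=(1,1)/\sqrt{24}$, $\alpha_1=1/\sqrt3$, $\alpha_2=2/3$, and $\xi=wp+(\alpha_1\cos\tau,\alpha_2\sin\tau)$. For small $w$, $\xi$ never vanishes and
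$$
D(w)=\operatorname{avg}\frac{(\xi\wedge p)(\xi\wedge\xi')}{\|\xi\|^2}.
$$
The shift $\tau\mapsto\tau+\pi$ shows that $D(0)=0$. At $w=0$,
$$
D'(0)=\operatorname{avg}\frac{(\xi\wedge p)(p\wedge\xi')}{\|\xi\|^2}-2\operatorname{avg}\frac{(\xi\wedge p)\langle\xi,p\rangle(\xi\wedge\xi')}{\|\xi\|^4}.
$$
The second average vanishes on changing variables to the polar angle of $\xi$. In the first, multiples of $\sin\tau\cos\tau$ average to zero, leaving the numerator $p_1p_2\alpha_1\alpha_2(\cos^2\tau-\sin^2\tau)$. Also,
$$
\operatorname{avg}\frac{\cos^2\tau}{\|\xi\|^2}=\frac1{\alpha_1(\alpha_1+\alpha_2)},\qquad
\operatorname{avg}\frac{\sin^2\tau}{\|\xi\|^2}=\frac1{\alpha_2(\alpha_1+\alpha_2)}.
$$
Thus $D'(0)=\frac{\alpha_2-\alpha_1}{24(\alpha_1+\alpha_2)}>0$, and every sufficiently small $w>0$ works. ∎

### A.5 Proposition 4.4

Write $\nu=\nu_w$ and $\beta_0=1/(wD(w))$. For $\beta\in[\beta_0/2,2\beta_0]$, define $\rho$ by $\delta_J(\rho)=\beta\omega$. It depends continuously on $\beta$. The choice of $n$ ensures $\rho\le\eta/2$, and $\delta\le2\rho$ gives $\omega^2/\Lambda=O(\omega)$. Estimates on periodic functions below hold for every fixed number of derivatives, uniformly in $\beta$.

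**Step 1: The residual.** We seek a curve
$$
x(\tau)=\frac{w\tau b_0+z(\tau)}\omega,\qquad z=z_0+z_s+\frac{\omega^2}{2\Lambda}z_a,
$$
with smooth $2\pi$-periodic $z_s\in\mathbb S$ and $z_a\in\mathbb S^\perp$. Put
$$
d=x(\tau)-x(\tau-\omega),\qquad d_+=d(\tau+\omega),\qquad c=\omega P(x+d).
$$
Fix an integer $j_0\ge1$, to be chosen in Step 3. The unknowns $\mathbf U=(z_s,z_a,\psi,\gamma,\mu)$ also include two scalars and a polynomial $\psi$ on $b_0^\perp$ of degree at most $j_0+3$. Define
$$
\mathcal R(\mathbf U)=\frac{d_+-d+\mathcal Cx(\tau+\omega)+\delta N(d,d_+)}\omega+c+\nabla\psi(c)-\gamma b_0+\mu z_0',
$$
$$
\mathcal L\mathbf U=z_s''+Pz_s+z_a+\nabla\psi(z_0)-\gamma b_0+\mu z_0'.
$$
Here $\mathcal Cx(\tau+\omega)/\omega=z_a(\tau+\omega)$, and the nonlinear term equals $\delta N(d,(d_+-d)/\omega)$. If $\mathbf U=O(\omega)$ and $\mathbf V=O(\omega^j)$ with $j\ge1$, Taylor's formula therefore gives
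$$
\mathcal R(\mathbf U+\mathbf V)=\mathcal R(\mathbf U)+\mathcal L\mathbf V+O(\omega^{j+1}).\tag{4}
$$

**Step 2: A right inverse of $\mathcal L$.** Split a given smooth periodic function as follows.

- Its $\mathbb S^\perp$ component is matched by $z_a$.
- The mean of its $b_0$ component is matched by $\gamma$, and the rest of that component by $z_s''$.
- In $\mathbb S\cap b_0^\perp$, Fourier modes $|j|>j_0$ are matched by $z_s$, dividing by $1-j^2$.

A trigonometric polynomial $g$ of degree at most $j_0$ remains. Take $\mu=\operatorname{avg}\langle g,z_0'\rangle$. Then $g-\mu z_0'$ has zero circulation around the circle $z_0$. It equals $\nabla\psi(z_0)$ for a polynomial
$$
\psi=\psi_1(y_1,y_2)+(y_1^2+y_2^2-1)\psi_2(y_1,y_2)+\langle y_\perp,\psi_3(y_1,y_2)\rangle.
$$
Here $y_1,y_2$ are the coordinates along $b_1,b_2$, and $y_\perp$ collects the others. The three terms successively match the tangential, radial and normal components. This defines a linear right inverse $\mathcal S$, independent of $\omega$.

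**Step 3: The orbit.** Let $\phi$ be the mean-zero primitive of $D(w)-\langle b_0,\nu\rangle$, and let $v_0=2w\operatorname{avg}(\phi z_0')$. The function
$$
z_1'=\phi b_0-(w\phi+\langle v_0,z_0'\rangle)z_0'+v_0
$$
has mean zero, so it has a periodic primitive $z_1\in\mathbb S$. It satisfies $\langle wb_0+z_0',z_1'\rangle=0$.

Start from $\mathbf U=(\delta z_1,0,0,0,0)$. Then
$$
\mathcal R(\mathbf U)=\delta g_1+\omega z_0'+O(\omega^2),\qquad g_1=z_1''+Pz_1+\nu,
$$
and $\langle b_0,g_1\rangle=D(w)$ is constant. Apply $\mathbf U\leftarrow\mathbf U-\mathcal S\mathcal R(\mathbf U)$ six times. By (4), we obtain $\mathbf U=O(\omega)$ and $\mathcal R=O(\omega^7)$.

By its definition, $\nu$ is orthogonal to $wb_0+z_0'$. Integration by parts gives $\operatorname{avg}\langle z_1''+Pz_1,z_0'\rangle=0$. Hence $\operatorname{avg}\langle g_1,z_0'\rangle=-wD(w)$, and
$$
\mu=\omega(\beta wD(w)-1)+O(\omega^2).
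$$
By continuity, we can choose $\beta$ with $\mu=0$.

Moreover, $z=z_0+\delta(z_1-z_2)+O(\omega^2)$, where $z_2$ comes only from the modes $|j|>j_0$ of the fixed smooth function $g_1$. Since $d=wb_0+z'(\tau-\omega/2)+O(\omega^2)$, the orthogonality of $z_1'$ gives
$$
\big|\|d_+\|^2-\|d\|^2\big|\le O(\omega^2)\|z_2\|_{C^2}+O(\omega^3)\le\omega^2/10\tag{5}
$$
once $j_0$ is a large enough absolute constant.

For any $\tau_0\in[0,2\pi]$, the sequence $\bar x_t=x(\tau_t)$ satisfies (b). It satisfies (a) with $\varphi$ replaced by
$$
\varphi_0(x)=\tfrac12\|\omega Px\|^2+\psi(\omega Px)-\omega\gamma\langle b_0,x\rangle.
$$

**Step 4: Replacing $\varphi_0$ by ramps.** The space $b_0^\perp$ is rational. Choose an orthogonal integer basis $A_1,\dots,A_5$ of it, with no vector orthogonal to $b_1$. Extend it to a finite set $\mathcal A$ of integer vectors in $b_0^\perp$ such that the powers of $\langle A,\cdot\rangle$ span the polynomials of degree at most $j_0+3$.

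We may also assume that $\|Px\|^2=\sum_{\mathcal A}c_A\langle A,x\rangle^2$ with every $c_A>0$. To arrange this, subtract a small rational multiple of $\sum\langle A,x\rangle^2$ from $\|Px\|^2$, diagonalize the remainder over $\mathbb Q$, and enlarge $\mathcal A$. This fixes $M$, and hence $\kappa_0$.

The coefficients of $\psi$ are $O(\omega)$. Apart from its linear term, $\varphi_0$ is therefore a sum $\sum_{\mathcal A}\varphi_A(\langle A,x\rangle)$, with positive $\varphi_A''=\Theta(\omega^2)$ on the interval visited by the orbit.

The sequence $P\bar y_t$ has period $n$. Consider two distinct phases at circular distance $\vartheta\ge\omega$. As a function of $\tau_0$, the difference $\langle A_i,c(\tau_j)-c(\tau_l)\rangle$ is a sinusoid of amplitude $\Theta(\vartheta)$ plus a term of $C^1$ norm $O(\omega\vartheta)$. Its modulus is below $\omega^4$ on a set of measure $O(\omega^3)$. A union bound over $O(n^2)$ pairs gives a $\tau_0$ for which the $n$ numbers $\langle A_i,\bar y_j\rangle$ are $\omega^3$-separated, for each $i\le5$.

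At each of these numbers, center a *narrow* ramp with direction $A_i$, half-width $\omega^{9/2}$ and curvature $k/\|A_i\|^2$, where $k=\kappa_0/(20n)$. Between consecutive centers, the narrow ramps raise the derivative by $O(\omega^{11/2})$. This is less than the increment of $\varphi_{A_i}'$, which is at least of order $\omega^5$.

Subtract their contribution. For every $A\in\mathcal A$, the derivative values still required at the points $\langle A,\bar y_j\rangle$ are nondecreasing, with difference quotients $O(\omega^2)$. Interpolate them linearly, and extend by constants. This uses an affine function and at most $n$ ramps per direction, with disjoint quadratic intervals and curvature $O(\omega^2)$.

Let $\varphi$ be the resulting function, including the linear term, normalized by $\varphi(0)=0$. Then $\nabla\varphi(\bar y_t)=\nabla\varphi_0(\bar y_t)$, which proves (a). Near $\bar y_t$, exactly five narrow ramps are quadratic, and their Hessians sum to $kP$. This proves (c). The total curvature is at most $\kappa_0/4+O(\omega)$. The projected orbit has diameter $O(1/\omega)$, so the total height is $O(\omega)$. This proves (e). Rounding changes each curvature by $O(n^{-18})$ and preserves these statements.

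**Step 5: Descent.** By convexity and $O(\omega)$-smoothness,
$$
\varphi(\bar x_{t+1})-\varphi(\bar x_t)\le\langle\nabla\varphi(\bar y_t),\bar d_{t+1}\rangle+O(\omega^3).
$$
Substitute (2). The $\mathcal C$ term contributes $O(\omega^4)$, since $\mathcal C\bar x_{t+1}$ and the $\mathbb S^\perp$ part of $\bar d_{t+1}$ are both $O(\omega^2)$. The $\delta N$ term contributes $O(\omega^3)$, since $N^c=O(\omega)$ is orthogonal to $\bar d_t^r=\bar d_{t+1}^c+O(\omega)$. What remains is
$$
-\tfrac12\|\bar d_{t+1}-\bar d_t\|^2-\tfrac12\big(\|\bar d_{t+1}\|^2-\|\bar d_t\|^2\big)+O(\omega^3).
$$
By (b) and (5), this is at most $-\omega^2/3$. ∎

### A.6 Proposition 4.5

Write $\Delta$ for the backward difference. Subtracting the two recursions and using Proposition 4.4(c) gives
$$
(I+\mathcal C)\zeta_{s+1}=(I-kP)(2\zeta_s-\zeta_{s-1})+g_s.
$$
Since $\bar d_s^r$ is bounded away from zero and $\bar d_{s+1}-\bar d_s=O(\omega)$,
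$$
\|g_s\|=O\big(\omega\|\Delta^2\zeta_{s+1}\|+\omega^2\|\Delta\zeta_s\|+\omega^2\|P(2\zeta_s-\zeta_{s-1})\|+\omega^8\big).\tag{6}
$$

The operators $P$ and $\mathcal C$ commute. On $b_0^\perp$, the recursion splits into scalar equations $y_{s+1}=\vartheta(2y_s-y_{s-1})+\text{input}$, where $\vartheta$ is $1-k$ or $(1-k)/(1+2\Lambda)$. In both cases $1/2\le\vartheta\le1-k$.

The characteristic root $r=\vartheta+i\sqrt{\vartheta(1-\vartheta)}$ satisfies $|r|^2=\vartheta$ and $|r-1|^2=1-\vartheta$. The impulse response is $\operatorname{Im}r^{j+1}/\operatorname{Im}r$. Its differences of order $0,1,2$ thus have $\ell_1$ norms $O(k^{-3/2})$, $O(k^{-1})$ and $O(k^{-1/2})$. Along $b_0$, we simply have $\langle b_0,\Delta^2\zeta_{s+1}\rangle=\langle b_0,g_s\rangle$.

Let $\bar g=\max_{s\le t}\|g_s\|$. Through time $t+1$,
$$
P\zeta=O(\omega^{-3/2}\bar g),\qquad P\Delta\zeta=O(\omega^{-1}\bar g),\qquad \Delta^2\zeta=O(\omega^{-1/2}\bar g).
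$$
Substituting these and (3) into (6) gives $\bar g=O(\omega^{1/2}\bar g+\omega^7)$, so $\bar g=O(\omega^7)$. In particular $P\zeta_{t+1}=O(\omega^{11/2})$, which is the first half of (3).

For the second half, put $m_s=\langle b_0,\Delta\zeta_s\rangle$ and $B(\tau)=\partial_w\langle b_0,\nu_w(\tau)\rangle$. Since $\langle b_0,\nabla\varphi\rangle$ is constant, linearizing $N$ and using the bounds above gives
$$
m_{s+1}-m_s=-\delta\omega B(\tau_s)m_s+O(\omega^{15/2}).
$$
Within $n$ steps, $m_s$ changes by $O(\omega^6)$. Summing over a complete period, with $\operatorname{avg}B=D'(w)$, yields
$$
m_{s+n}=\big(1-2\pi\delta D'(w)\big)m_s+O(\omega^{13/2}).
$$
We have $m_{t_0}=0$, $D'(w)>0$ and $\delta=\Theta(\omega)$. Hence $m_s=O(\omega^{11/2})$ after every complete period, and therefore also at $s=t+1$. ∎

### A.7 Theorem 3.2

Take $\rho,\varphi,\bar x_t$ from Proposition 4.4, and set
$$
a=t_0^4T,\qquad\lambda=\Lambda a,\qquad h=a/\sqrt{t_0},\qquad R_0=at_0^2,\qquad T_1=t_0+2T.
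$$
Below, $o(\cdot)$ refers to $n\to\infty$, uniformly in $T$. In particular, $T_1=o(h)$ and $h=o(\rho\lambda)$.

Let $K_r(s)=\frac12(H_r(s)/r+s+r/2)$. This *hinge* is nondecreasing, is at least $s_+$, and equals $s_+$ for $|s|\ge r$. We call it *on* for $s\ge r$ and *off* for $s\le-r$. Define $\tilde F=\tilde f+\lambda\|\cdot\|_*$, where
$$
\tilde f(W)=\varphi(x(W))-\lambda\operatorname{tr}W+\omega^8(W_{11}+W_{22})+hK_{R_0/2}(\operatorname{tr}W-R_0)+f_{\rm start}(W).\tag{7}
$$
The term $f_{\rm start}$ is a sum of hinges chosen in Step 1. We first run the algorithm on this $5\times5$ problem. All gradients and iterates are block diagonal, with block sizes $3,1,1$.

**Step 1: Reaching the helix.** Write $\chi=W_{44}$, and let a prime denote the leading $4\times4$ part of a matrix. We prescribe
$$
W_t'=\frac{t-1}{t_0-3}\,a\operatorname{Diag}(1,0,0,1)+\operatorname{Diag}(0,1,1,0),\qquad2\le t\le t_0-2.
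$$
For $t=t_0-1,t_0$, we prescribe $x(W_t)=\bar x_t$ with a rank-one $3\times3$ block.

For $t\le t_0-3$, we aim for $Z_t'=W'_{t+1}+\lambda I$. In the last two steps the target block is $a'uv^\top$ with $u-v=O(1/a)$. There we replace the $3\times3$ block of $Z_t'$ by
$$
(a'+\lambda)uv^\top+(\lambda-1)S(I-vv^\top),
$$
where $S=I+O(1/a)$ is a rotation taking $v$ to $u$. In every case, $\mathrm{SVT}_\lambda(Z_t')=W'_{t+1}$ and $Z_t'=W'_{t+1}+\lambda I+O(1)$.

To produce $Z'_t$, the function $f_{\rm start}$ must supply a block-diagonal gradient $\Gamma_t=Y'_t-W'_{t+1}+O(1)$ at $Y_t$. Since $1-\theta_t=3/(t+2)$,
$$
\sum_{t<t_0}\|\Gamma_t\|_F=O(a\log t_0/t_0)=o(h).
$$
Put $\Gamma_{t_0}=0$. For every nonzero entry $g=(\Gamma_t-\Gamma_{t+1})_{ij}$, include the *steering hinge*
$$
|g|\,K_{h/4}\big(\operatorname{sign}(g)W_{ij}-\chi+c_{tij}\big).
$$
It is meant to be on at $Y_1,\dots,Y_t$ and off afterwards, so that the gradients telescope to $\Gamma_t$. Also include the *driving hinge* $hK_{h\sqrt{t_0}}(c_*-\chi)$, meant to be on exactly at $Y_1,\dots,Y_{t_0-1}$.

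This pattern determines the clock independently of the offsets:
$$
\chi_{t+1}=\chi_t+\theta_t(\chi_t-\chi_{t-1})+h_t,
$$
where $h_t\in[h,2h]$ for $t<t_0$ and $h_t=0$ afterwards. By induction,
$$
h\max(1,t/4)\le\chi_t-\chi_{t-1}\le2ht\qquad(2\le t\le t_0).
$$
After $t_0$, the clock is nondecreasing and $\chi_t+\frac{t-1}2(\chi_t-\chi_{t-1})$ is constant. Thus $\chi_t=O(ht_0^2)=o(R_0)$ throughout, and $\chi_t\ge a$ for $t\ge t_0-1$. In particular, the trace hinge in (7) is off.

Choose $c_{tij}$ so that its hinge has argument $h/4$ at $Y_t$. Before $t_0$, the clock gains at least $h$ from $Y_s$ to $W_{s+1}$ and does not decrease from $W_{s+1}$ to $Y_{s+1}$. The other entries move by $O(a/t_0)=o(h)$ per step. Hence the argument is at least $h/4$ at $Y_1,\dots,Y_t$. It is at most $-h/2$ at $W_s$ and $Y_s$ for $t<s\le t_0$.

Choose $c_*=\chi_{t_0}+h\sqrt{t_0}$. The driving hinge is then on for $\chi\le\chi_{t_0}$. It is off from $Y_{t_0}$ onward, because $\theta_{t_0}(\chi_{t_0}-\chi_{t_0-1})\ge2h\sqrt{t_0}$. So the intended pattern holds.

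The matrices $W_2,\dots,W_{t_0-2}$ have full rank. Therefore $\mathcal V_t=\mathbb R^5$ for $2\le t<t_0$, and these steps are exact. In each step $t<t_0$, the driving hinge falls by at least $h^2$ and no steering hinge increases. The other terms of $\tilde F$ change by $O(a)=o(h^2)$ in total, because $\lambda(\|W_t\|_*-\operatorname{tr}W_t)=O(1)$. No restart occurs, and the algorithm follows the prescribed path.

**Step 2: Staying on the helix.** We prove by induction for $t_0\le t\le T_1$ that the $3\times3$ block $B_t$ has rank one, that (3) holds, and that no restart has occurred.

Under this hypothesis, $W'$ has moved by $O(T_1)=o(h)$ since time $t_0$. All hinges are therefore off at $Y_t$. Both scalar coordinates belong to $\mathcal V_t$ and are updated exactly.

Put $\alpha=T_1/a=O(n^{-27})$, and write $B_t=a_tu_tv_t^\top$ with unit vectors $u_t,v_t$ near $e_0$. The lower $2\times2$ block of $B_t$ is $x_t^c(x_t^r)^\top/(a+x_t^0)$. Consequently,
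$$
a_t=a(1+O(\alpha)),\qquad u_t-v_t=O(\|x_t^c-x_t^r\|/a),\qquad a(v_t-v_{t-1})=(0,d_t^r)+O(\alpha).
$$
Since $\|d_t^r\|$ is bounded below, there is an orthonormal frame $(v_t,m_1,m_2)$ whose first two vectors span the block's warm start. It is within $O(\alpha)$ of the frame formed by $e_0$, the direction of $d_t^r$, and its perpendicular.

The block of $Z_t$ is $\lambda I+a_tv_tv_t^\top+E$ with $E=O(1)$. In either frame, the lower $2\times2$ block of $E$ is $-\omega^8I+O(\alpha)$. Restricting to $v_t^\perp$ bounds the second singular value of this block of $Z_t$ by
$$
\sqrt{(\lambda-\omega^8+O(\alpha))^2+O(1)}<\lambda.
$$
Lemma 4.2 applies in the frame $(v_t,m_1,m_2)$. Thus $B_{t+1}=a_tv_tv_t^\top+\Delta$ has rank one, and
$$
\Delta-\Delta^\top=B_{t+1}-B_{t+1}^\top,\qquad \Delta_{02}=v_t^\top(B_{t+1}-B_t)m_2.
$$
Also, $\Delta-E$ is the block of $W_{t+1}-Y_t+\nabla(\varphi\circ x)(Y_t)$, up to $O(\omega^8)$.

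All these matrices are $O(1)$, so changing frames costs $O(\alpha)$. Replacing $a_t$ by $a$ in the coefficients costs $O((J+1)\alpha)$, and replacing $\theta_t$ by $1$ costs $O(1/t_0)$. The error in the lemma is $O((J+1)/\lambda)$. Since $J+1\le n$, recursion (2) holds with error $O(\omega^8)$. Proposition 4.5 now gives (3) at time $t+1$.

By (3) and Proposition 4.4(c),(d), $\varphi$ falls by at least $\omega^2/3-O(\omega^5)$. At both $s=t$ and $s=t+1$,
$$
\lambda(\|W_s\|_*-\operatorname{tr}W_s)=\tfrac12\lambda a_s\|u_s-v_s\|^2=O(\Lambda\|x_s^c-x_s^r\|^2)=O(\omega^3).
$$
The third term of (7) changes by $O(\omega^8)$, and no hinge increases. Hence
$$
\tilde F(W_{t+1})\le\tilde F(W_t)-\omega^2/4.\tag{8}
$$
This completes the induction.

**Step 3: The minimizer.** All hinges are nonnegative, $\nabla\varphi=O(\omega)$, and $\lambda\ge h$. Also, $\tilde F(0)=O(hR_0)$. Combining the trace hinge with $\lambda(\|W\|_*-\operatorname{tr}W)$ gives
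$$
\tilde F(W)-\tilde F(0)\ge\tfrac h2\|W\|_*-O(hR_0).
$$
Thus a minimizer $W_*$ exists and has norm $O(R_0)$.

**Step 4: Passing to matrix completion.** The $O(t_0)$ hinges have directions with entries in $\{0,\pm1\}$. Their total curvature is $o(1)$, even after rounding, and their total height is $O(h)$. So (7) satisfies the hypotheses of Proposition 4.1, up to an additive constant, with $\|G\|\le2\lambda$. Apply it on a ball containing $W_*$ and all $W_t,Y_t$ for $t\le T_1$. The problem has size $O(n^{36})$, and
$$
\|\Xi\|=O(h+\lambda/t_0)\le\eta\lambda.
$$

The exact first SVT removes $\Xi$. Each later warm start lies in the invariant subspace carrying $\iota$, on which $Z_t$ is nonsingular. Therefore $X_t=\iota(W_t)$ for all $t\le T_1$. Since $\|\Xi(W_*)\|\le\lambda$, the optimality condition for $W_*$ implies that for $X_*=\iota(W_*)$. All these matrices have rank at most $5q$, and $F$ decreases strictly. This proves claims 2 and 3.

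We next check regularity. For $t\le t_0-3$, exactly $5q$ singular values of $Z_t$ exceed $\lambda$, and the others are at most $\eta\lambda$. For later $t$, exactly $3q$ exceed $\lambda$, and each of these is at least $(\lambda+a)/2$. The gap ratio is then at most $2\rho\le\eta$.

Before $t_0$, the warm start contains the leading right singular space. From $t_0$ on, the angle is $O(1/a)$, because the block of $Z_t$ is $\lambda I+a_tv_tv_t^\top+O(1)$. The norm conditions hold with $R$ a constant multiple of $R_0=n^{54}T$. This proves claim 1.

Finally, (8) holds for at least $T$ steps between times $T$ and $T_1$. Hence, for an absolute constant $c>0$,
$$
F(X_T)-F_*\ge F(X_T)-F(X_{T_1})\ge\frac{q\omega^2T}4\ge c\,n^{-110}\frac{R^2}T.
$$
Since $\eta\le1/2$, we have $n=O(\eta^{-4J-2})$. Claim 4 and the size bound follow for a sufficiently large absolute constant $C$. ∎
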